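\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\OAR}{\mathrm{OAR}}
\newcommand{\CR}{\mathrm{CR}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of the Excess Risk Bound\\ for Overlap-Adaptive Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Overlap-adaptive regularization (OAR) penalizes an estimator of the conditional average treatment effect most heavily where one treatment is rare. Its main guarantee, due to Melnychuk, Frauen, Schweisthal and Feuerriegel, bounds the excess risk of a linear DR-learner by a variance term, a bias term and a nuisance remainder, and compares the first two with those of constant regularization. The existing argument relies on an approximate linearization and on an influence-function analysis of the penalty. Here, we obtain the bound from the normal equations, the law of large numbers and Markov's inequality. The proof is short because the bias term absorbs the error of the estimated penalty. This also removes two propensity terms from the remainder. We then prove a quantitative form of the bias comparison. The variance comparison cannot be proved, as it is false as stated. We give a counterexample and prove it under either of two additional conditions.
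\end{abstract}

\section{Introduction}

The conditional average treatment effect (CATE) is hard to learn for patients who nearly always receive the same treatment. For the DR-learner \citep{kennedy2023}, this lack of overlap produces very noisy pseudo-outcomes. \citet{oar} respond with \emph{overlap-adaptive regularization} (OAR), which raises the dropout rate for such patients, and with a debiased variant (dOAR).

Their main theorem (Proposition~5 of that paper) concerns linear target models and makes four assertions. \textbf{(a)}~The excess risk is bounded by a sandwich-form variance term, a bias term and a remainder. \textbf{(b)}~Under constant regularization (CR), the remainder is of higher order and contains doubly robust products. OAR adds $\norm{\hat\pi-\pi}_{L_2}^2$ and dOAR adds $\norm{\hat\pi-\pi}_{L_4}^4$, where $\pi$ is the propensity score. \textbf{(c)}~If the outcome variance is constant and the average regularization is matched, the variance term of OAR/dOAR is at most that of CR. \textbf{(d)}~If the covariates tied to low overlap have small coefficients, the two bias terms are close.

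The original route to (a) and (b) introduces a regularized population estimator and linearizes around it. It then uses Neyman-orthogonality, which for dOAR needs a separate derivation of influence functions. We avoid all three steps. We use only that the estimated penalty has \emph{vanishing relative error}, so that it multiplies the bias term by $1+o_{\Pp}(1)$. A single argument then covers CR, OAR and dOAR.

We make three contributions. \textbf{(1)}~We give a short, self-contained proof of (a) and (b), with explicit constants and without the added propensity terms. \textbf{(2)}~We show that (c) is false, so the theorem cannot be proved in its entirety, and we prove corrected versions of (c). \textbf{(3)}~We turn the informal assertion (d) into an inequality.

\section{Related Work}

\textbf{Adaptive regularization.} The closest work is \citet{oar}, to whom the estimators and the form of the bound are due. We know of no other proof of their theorem. That dropout in least squares acts as a diagonal ridge penalty goes back to \citet{wager2013} and \citet{srivastava2014}.

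\textbf{Ridge regression with random design.} \citet{hsu2014} treat the empirical second-moment matrix as a multiplicative perturbation, which they control by matrix concentration. \citet{mourtada2022} center the normal equations at the unregularized coefficient and use exchangeability and operator convexity. We borrow the perturbation from the former and the centering from the latter. Both analyses are non-asymptotic, unlike ours, but they concern a known penalty $\lambda I$ and observed responses.

\textbf{Orthogonal learners.} \citet{semenova2021} study unpenalized least squares on a doubly robust signal. The product formula for the bias of this signal is standard \citep[e.g.,][]{kennedy2023}, and we rederive it below. \citet{foster2023} and \citet{morzywolek2023} give general risk bounds for orthogonal losses. The OAR penalty is not orthogonal, and our proof does not need it to be.

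\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We observe $n$ i.i.d.\ copies of $Z=(X,A,Y)\in\mathbb{R}^d\times\{0,1\}\times\mathbb{R}$. Their average is $\Pn$, and $\Pp$ integrates over a new $Z$ with all fitted functions held fixed. We write $\norm{v}_Q^2=v^\top Qv$, $\Sigma=\E[XX^\top]$, $\hat\Sigma=\Pn[XX^\top]$ and $\Sigma_f=\E[fXX^\top]$, and $\diag[\cdot]$ is the diagonal part of a matrix. The law of $Z$ is fixed, and random quantities converge in probability as $n\to\infty$.

\textbf{Problem setup.} Let $\pi=\E[A\mid X]$, $\nu=\pi(1-\pi)$, $\mu_a=\E[Y\mid X,A=a]$ and $\eta=(\mu_0,\mu_1,\pi)$. Under the usual causal assumptions, the CATE is $\tau=\mu_1-\mu_0$. The DR pseudo-outcome is
\[
\phi=\tau+\alpha\,(Y-\mu_A),\qquad \alpha=\frac{A}{\pi}-\frac{1-A}{1-\pi},
\]
and $\hat\phi$ is its value at an estimate $\hat\eta$. The best linear predictor is $g^*(x)=x^\top\beta^*$ with $\beta^*=\Sigma^{-1}\E[X\phi]$. Its residual $\tilde\phi=\phi-X^\top\beta^*$ satisfies $\E[X\tilde\phi]=0$. We assume that $\pi,\hat\pi\in[\varepsilon,1-\varepsilon]$, that $\Sigma\succ0$, and that $X$, $Y$, $X\tilde\phi$ and $\hat\mu_a$ are square-integrable.

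\textbf{Regularization functions.} We write the regularization function as a function $\ell(q)$ of the propensity $q$. With $u=4q(1-q)$, the three choices of \citet{oar} are $1/u-1$ (multiplicative), $-\log u$ and $1/u^2-1$. Any nonnegative $C^2$ function will do for the risk bound. As in their definition, $\ell(\pi(X))>0$. For a strength $\lambda>0$ and a fixed adaptivity coefficient $\gamma\in[0,1]$, let
\[
\tilde\lambda=\lambda\Big(1-\gamma+\gamma\frac{\ell(\pi)}{\E\,\ell(\pi)}\Big),\qquad
\Gamma_\CR=\lambda I,\qquad \Gamma_\OAR=\diag[\Sigma_{\tilde\lambda}].
\]
Thus $\E\tilde\lambda=\lambda$, and both matrices are positive definite.

\textbf{Estimators.} Dropout at rate $\omega/(1+\omega)$ multiplies the coordinates of $x$ by independent variables $\xi_j$ of mean $1$ and variance $\omega$. Hence
\begin{equation}\label{eq:drop}
\E_\xi\big(y-\beta^\top(x\circ\xi)\big)^2=(y-\beta^\top x)^2+\omega\sum_j\beta_j^2x_j^2 .
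\end{equation}
OAR takes for $\omega$ the plug-in estimate of $\tilde\lambda$. The dOAR correction is the derivative of the dropout loss as the propensities that set the rates move from $\hat\pi$ in the direction $A-\hat\pi$.\footnote{\citet{oar} write this derivative as a score-function term plus a pathwise term, with response $y=\hat\tau$. By Eq.~\eqref{eq:drop}, it does not depend on $y$. The rescaling is differentiated by the quotient rule.} So each of the three estimators $\hat g(x)=x^\top\hat\beta$ minimizes
\begin{equation}\label{eq:loss}
\Pn(\hat\phi-X^\top\beta)^2+\beta^\top\hat\Gamma\beta .
\end{equation}
For CR, $\hat\Gamma=\lambda I$. Otherwise $\hat\Gamma=\diag\big[\Pn[\omega XX^\top]\big]$, where, with $\hat\ell=\ell(\hat\pi)$ and $\hat c=\ell'(\hat\pi)(A-\hat\pi)$,
\begin{equation}\label{eq:weights}
\omega_\OAR=\lambda\Big(1-\gamma+\gamma\frac{\hat\ell}{\Pn\hat\ell}\Big),\qquad
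\omega_{\mathrm{dOAR}}=\omega_\OAR+\lambda\gamma\Big(\frac{\hat c}{\Pn\hat\ell}-\frac{\hat\ell\;\Pn\hat c}{(\Pn\hat\ell)^2}\Big).
\end{equation}
Constant-rate dropout is the case $\gamma=0$. The risk bound and its proof also apply without rescaling, that is, to $\tilde\lambda=\ell(\pi)$ with $\omega=\hat\ell$ or $\omega=\hat\ell+\hat c$.

\section{Excess prediction risk}

\subsection{Main result}

The original statement uses ``$\lesssim$'' without specifying a probability, and its proof is asymptotic. We make both points explicit.

\begin{prop}[Excess prediction risk of CR, OAR and dOAR]\label{prop:main}
Fix $\delta\in(0,1)$ and any deterministic sequence $\lambda=\lambda_n>0$. For CR, let $\Gamma=\Gamma_\CR$. For OAR and dOAR, let $\Gamma=\Gamma_\OAR$ and assume $\Pn|\hat\pi-\pi|\to0$. With probability at least $1-\delta-o(1)$, the loss in Eq.~\eqref{eq:loss} has a unique minimizer, and
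\begin{equation}\label{eq:main}
\norm{\hat g-g^*}_{L_2}^2\le
\frac4\delta\,\underbrace{\frac1n\tr\big[\Sigma(\Sigma+\Gamma)^{-1}\Sigma_{\tilde\phi^2}(\Sigma+\Gamma)^{-1}\big]}_{\textup{variance term }V(\Gamma)}
+4\underbrace{\beta^{*\top}\Gamma\beta^*}_{\textup{bias term }B(\Gamma)}+4R .
\end{equation}
The remainder is the same for all three estimators:
\[
\sqrt R=\frac1\varepsilon\sum_{a=0}^1\norm{\hat\mu_a-\mu_a}_{L_4}\norm{\hat\pi-\pi}_{L_4}+\norm{e_n}_{\Sigma^{-1}},
\qquad e_n=(\Pn-\Pp)\big[X(\hat\phi-\phi)\big].
\]
\end{prop}

\begin{proof}[Proof idea]
The normal equations, centered at $\beta^*$, contain three vectors, and each gives one term of Eq.~\eqref{eq:main}. Appendix~\ref{app:main} has the complete argument.
\end{proof}

\textbf{Interpretation.} Proposition~\ref{prop:main} gives assertions (a) and (b), with a smaller remainder. It needs no rate for $\hat\pi$, and it allows $\hat\eta$ to be fitted on the same sample. The vector $e_n$ is the usual empirical-process term, whose variance the original proof also places in the remainder. It is of higher order under the standard conditions.

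\begin{rem}[The empirical-process term]\label{rem:en}
Let $X$ and $Y$ have finite fourth moments, and let $\hat\eta\to\eta$ in $L_4$. Suppose that $\hat\eta$ is fitted on an independent sample, or that the functions $X_j\hat\phi$ lie in a Donsker class. Then $e_n=o_{\Pp}(n^{-1/2})$. If also $\Sigma_{\tilde\phi^2}\succ0$, Proposition~\ref{prop:main} holds with $e_n$ deleted from $R$.
\end{rem}

\begin{rem}[Inconsistent propensity scores]\label{rem:inc}
If $X$ and $\lambda_n$ are bounded, the bound for OAR holds for every $\hat\pi$ with $\Pn\hat\ell>0$, with another constant in place of $4$. For dOAR, some accuracy of $\hat\pi$ is needed even for a minimizer to exist.
\end{rem}

Both remarks are proved in Appendix~\ref{app:rem}.

\subsection{Difference from the literature}

\textbf{No linearization.} \citet{oar} expand $\hat\beta$ around the regularized population minimizer and replace $\hat\Sigma+\hat\Gamma$ by its limit, without bounding the error. We use an exact identity and no intermediate estimator. We also do not need their condition $\E[\tilde\phi\mid X]=0$, so the CATE may be nonlinear.

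\textbf{No orthogonality of the penalty.} Treating $\hat\Gamma-\Gamma$ as an additive error produces the extra propensity terms in (b), and it forces a separate analysis of dOAR. We treat it as a relative error. One consequence is that a bound of this form does not distinguish OAR from dOAR. The dOAR loss is nevertheless Neyman-orthogonal. Appendix~\ref{app:orth} gives a short proof of this, which we do not use elsewhere.

\section{Comparison with constant regularization}

The proofs for this section are in Appendix~\ref{app:comp}.

\subsection{Variance term}

The \emph{conditional variance assumption} of \citet{oar} is $\operatorname{Var}(Y\mid X,A)=\sigma^2>0$, together with $\E[\tilde\phi\mid X]=0$. It gives $\E[\tilde\phi^2\mid X]=\sigma^2/\nu$. Assertion (c) says that this assumption and $\E\tilde\lambda=\lambda$ imply $V(\Gamma_\OAR)\le V(\Gamma_\CR)$. The argument offered for it takes $\Sigma=I$ and $\tr\Gamma_\OAR=\tr\Gamma_\CR$. The assertion fails even with these additions.

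\begin{prop}[OAR can increase the variance term]\label{prop:false}
Take any of the three regularization functions, any $\lambda>0$ and any $\gamma\in(0,1]$. There is a distribution with $d=2$, $\Sigma=I$ and $\tau=0$ that satisfies strong overlap, the conditional variance assumption and $\tr\Gamma_\OAR=\tr\Gamma_\CR$, and for which $V(\Gamma_\OAR)>V(\Gamma_\CR)$.
\end{prop}

\textbf{Interpretation.} The original argument finds the best allocation of a fixed total penalty and then identifies OAR with that allocation. OAR does move penalty toward the noisier coordinate in our example, but it moves too much. An additional hypothesis is therefore needed.

\begin{prop}[When OAR reduces the variance term]\label{prop:true}
Let $\Sigma=I$ and let the conditional variance assumption hold. Then $V(\Gamma_\OAR)\le V(\Gamma_\CR)$ under either of the following conditions.
\begin{enumerate}
\item[\textup{(i)}] $\Cov(\tilde\lambda,X_j^2)\ge0$ for all $j$. This holds for all three regularization functions, and all $\lambda$ and $\gamma$, if the $X_j$ are independent, symmetric and bounded and $\operatorname{logit}\pi$ is affine in $X$.
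\item[\textup{(ii)}] $\tilde\lambda=a_0+a_1/\nu$ with $a_0,a_1\ge0$, $\tr\Gamma_\OAR\ge\tr\Gamma_\CR$, and $\lambda\le1$.
\end{enumerate}
The threshold $1$ in \textup{(ii)} cannot be raised.
\end{prop}

\textbf{Interpretation.} Condition (i) places poor overlap in the tails of the covariates. In (ii), $\lambda\le1$ corresponds to a constant dropout rate of at most $1/2$. The multiplicative function has the required form exactly when $\gamma\le\E\,\ell(\pi)/(1+\E\,\ell(\pi))$. We make no claim for correlated covariates.

\subsection{Bias term}

The low-overlap-low-heterogeneity condition behind assertion (d) is informal in \citet{oar}. We quantify it by the share $\theta$ of $\norm{\beta^*}_2^2$ carried by the coordinates tied to overlap.

\begin{prop}[Change in the bias term]\label{prop:bias}
Let $\E X_j^2=1$ for all $j$, and let $J=\{j:\Cov(\tilde\lambda,X_j^2)\ne0\}$. If $\sum_{j\in J}\beta_j^{*2}\le\theta\norm{\beta^*}_2^2$, then
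\[
|B(\Gamma_\OAR)-B(\Gamma_\CR)|\le\theta\,\norm{\tilde\lambda/\lambda-1}_{L_\infty}\,B(\Gamma_\CR).
\]
\end{prop}

\textbf{Conclusion.} The risk bound for OAR and dOAR needs nothing from the estimated penalty beyond consistency. Whether the bound improves on constant regularization depends on where the overlap is poor, and constant outcome variance alone does not decide this.

\begin{thebibliography}{10}

\bibitem[Foster and Syrgkanis(2023)]{foster2023}
D.~J. Foster and V.~Syrgkanis. Orthogonal statistical learning. \emph{Annals of Statistics}, 51(3), 2023.

\bibitem[Hsu et~al.(2014)]{hsu2014}
D.~Hsu, S.~M. Kakade, and T.~Zhang. Random design analysis of ridge regression. \emph{Foundations of Computational Mathematics}, 14(3), 2014. arXiv:1106.2363.

\bibitem[Kennedy(2023)]{kennedy2023}
E.~H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. \emph{Electronic Journal of Statistics}, 17(2), 2023. arXiv:2004.14497.

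\bibitem[Melnychuk et~al.(2026)]{oar}
V.~Melnychuk, D.~Frauen, J.~Schweisthal, and S.~Feuerriegel. Overlap-adaptive regularization for conditional average treatment effect estimation. In \emph{ICLR}, 2026. arXiv:2509.24962.

\bibitem[Morzywo{\l}ek et~al.(2023)]{morzywolek2023}
P.~Morzywo{\l}ek, J.~Decruyenaere, and S.~Vansteelandt. On weighted orthogonal learners for heterogeneous treatment effects. arXiv:2303.12687, 2023.

\bibitem[Mourtada and Rosasco(2022)]{mourtada2022}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

\bibitem[Semenova and Chernozhukov(2021)]{semenova2021}
V.~Semenova and V.~Chernozhukov. Debiased machine learning of conditional average treatment effects and other causal functions. \emph{The Econometrics Journal}, 24(2), 2021. arXiv:1702.06240.

\bibitem[Srivastava et~al.(2014)]{srivastava2014}
N.~Srivastava, G.~Hinton, A.~Krizhevsky, I.~Sutskever, and R.~Salakhutdinov. Dropout: A simple way to prevent neural networks from overfitting. \emph{Journal of Machine Learning Research}, 15, 2014.

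\bibitem[van~der Vaart(1998)]{vdv}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wager et~al.(2013)]{wager2013}
S.~Wager, S.~Wang, and P.~Liang. Dropout training as adaptive regularization. In \emph{NeurIPS}, 2013. arXiv:1307.1493.

\end{thebibliography}

\appendix

\section{Theoretical results}

\subsection{Excess prediction risk}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $H=\Sigma+\Gamma$ and $\hat H=\hat\Sigma+\hat\Gamma$. Since $H\succeq\Sigma$ and $H\succeq\Gamma$, every vector $v$ satisfies
\begin{equation}\label{eq:contract}
\norm{H^{-1}v}_\Sigma\le\norm{v}_{H^{-1}}\le\min\{\norm{v}_{\Sigma^{-1}},\norm{v}_{\Gamma^{-1}}\}.
\end{equation}

\textbf{1. Consistency.} We show that $\Gamma^{-1}\hat\Gamma\to I$, which is trivial for CR. For $f\in\{1,X_j^2\}$ and $K>0$,
\begin{equation}\label{eq:trunc}
\Pn\big[f|\hat\pi-\pi|\big]\le K\,\Pn|\hat\pi-\pi|+\Pn\big[f\mathbf 1\{f>K\}\big],
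\end{equation}
so the left side tends to zero (let $n\to\infty$, then $K\to\infty$). Both $\ell(q)$ and $\ell'(q)(A-q)$ are Lipschitz in $q\in[\varepsilon,1-\varepsilon]$. The law of large numbers therefore gives
\[
\Pn[\hat\ell f]\to\E[\ell(\pi)f],\qquad \Pn[\hat cf]\to\E[\ell'(\pi)(A-\pi)f]=0 .
\]
By Eq.~\eqref{eq:weights}, the ratio $\hat\Gamma_{jj}/\Gamma_{jj}$, in which $\lambda$ cancels, tends to $1$.

\textbf{2. Normal equations.} As $H^{-1}\preceq\Sigma^{-1}$ is bounded,
\[
H^{-1}\hat H-I=H^{-1}(\hat\Sigma-\Sigma)+(I-H^{-1}\Sigma)(\Gamma^{-1}\hat\Gamma-I)\to0 .
\]
The matrix $H^{-1}\hat H$ is similar to $H^{-1/2}\hat HH^{-1/2}$, so $\hat H\succ0$ with probability tending to one. The unique minimizer then solves $\hat H\hat\beta=\Pn[X\hat\phi]$. Subtracting $\hat H\beta^*$ gives
\begin{equation}\label{eq:normal}
\hat\beta-\beta^*=\underbrace{\hat H^{-1}H}_{\to I}\;H^{-1}\Big(\Pn[X\tilde\phi]-\hat\Gamma\beta^*+\Pn[X(\hat\phi-\phi)]\Big).
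\end{equation}

\textbf{3. The three terms.} Since $\E[X\tilde\phi]=0$, the mean of $\norm{H^{-1}\Pn[X\tilde\phi]}_\Sigma^2$ is exactly $V(\Gamma)$. By Markov's inequality, this squared norm is at most $V(\Gamma)/\delta$ with probability at least $1-\delta$.

For the second term, Eq.~\eqref{eq:contract} and Step~1 give
\[
\norm{H^{-1}\hat\Gamma\beta^*}_\Sigma^2\le\sum_j\big(\hat\Gamma_{jj}/\Gamma_{jj}\big)^2\,\Gamma_{jj}\beta_j^{*2}=(1+o_{\Pp}(1))\,B(\Gamma).
\]

For the third, put $\Delta_a=\hat\mu_a-\mu_a$. The conditional mean of $\hat\phi-\phi$ given $X$, with $\hat\eta$ held fixed, is
\begin{equation}\label{eq:dr}
b=\Delta_1-\Delta_0-\frac{\pi}{\hat\pi}\Delta_1+\frac{1-\pi}{1-\hat\pi}\Delta_0
=(\hat\pi-\pi)\Big(\frac{\Delta_1}{\hat\pi}+\frac{\Delta_0}{1-\hat\pi}\Big).
\end{equation}
Thus $\Pn[X(\hat\phi-\phi)]=\Pp[Xb]+e_n$. By Cauchy--Schwarz,
\[
\norm{\Pp[Xb]}_{\Sigma^{-1}}=\sup_{\norm{v}_\Sigma=1}\Pp[(v^\top X)\,b]\le\norm{b}_{L_2}\le\frac1\varepsilon\sum_a\norm{\Delta_a}_{L_4}\norm{\hat\pi-\pi}_{L_4}.
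\]
So Eq.~\eqref{eq:contract} gives $\norm{H^{-1}\Pn[X(\hat\phi-\phi)]}_\Sigma^2\le R$.

Finally, $\norm{\hat g-g^*}_{L_2}=\norm{\hat\beta-\beta^*}_\Sigma$. Applying $(x+y+z)^2\le3(x^2+y^2+z^2)$ to Eq.~\eqref{eq:normal} proves Eq.~\eqref{eq:main}, even with $3+o_{\Pp}(1)$ in place of $4$.
\end{proof}

\subsection{Conditions on the nuisance estimates}\label{app:rem}

\begin{proof}[Proof of Remark~\ref{rem:en}]
We have
\[
|\hat\phi-\phi|\le\varepsilon^{-2}|\hat\pi-\pi|\,|Y-\mu_A|+(1+\varepsilon^{-1})(|\Delta_0|+|\Delta_1|).
\]
Treat the first summand by Eq.~\eqref{eq:trunc}, with $\Pp$ in place of $\Pn$ and $f=\norm{X}_2^2(Y-\mu_A)^2$, and the second by Cauchy--Schwarz. This gives $\Pp\norm{X(\hat\phi-\phi)}_2^2\to0$. With an independent sample, this quantity bounds $n\E[\norm{e_n}_2^2\mid\hat\eta]$, and Markov's inequality applies. In the other case, we use Lemma~19.24 of \citet{vdv}: if random functions $\hat f$ lie in a Donsker class and $\Pp(\hat f-f)^2\to0$ for some $f\in L_2$, then $\sqrt n(\Pn-\Pp)(\hat f-f)\to0$.

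If $M=\Sigma_{\tilde\phi^2}\succ0$, then $e_ne_n^\top\preceq\norm{e_n}_{M^{-1}}^2M$. Hence $\norm{H^{-1}e_n}_\Sigma^2\le n\norm{e_n}_{M^{-1}}^2V(\Gamma)=o_{\Pp}(1)V(\Gamma)$, and $e_n$ can be moved from the third term of Eq.~\eqref{eq:normal} to the first.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:inc}]
The OAR weights are nonnegative with average $\lambda$, so $0\preceq\hat\Gamma\preceq C\lambda I$ for a constant $C$, and $\hat H\succeq\hat\Sigma$. Thus $\Gamma^{-1}\hat\Gamma$ and $\hat H^{-1}H$ are bounded by constants with probability tending to one, and Step~3 applies. For dOAR, take $X=\pm1$, $\pi=0.4$, $\hat\pi=0.1$ and the multiplicative function without rescaling. Then $\hat H\to1+\ell(0.1)+0.3\,\ell'(0.1)<-4$, so the loss is unbounded below with probability tending to one.
\end{proof}

\subsection{Comparison with constant regularization}\label{app:comp}

Let $s_j=\E[\tilde\lambda X_j^2]$ and $m_j=\sigma^2\E[X_j^2/\nu]$. If $\E X_j^2=1$, then $s_j=\lambda+\Cov(\tilde\lambda,X_j^2)$. If $\Sigma=I$ and the conditional variance assumption holds, then
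\begin{equation}\label{eq:V}
nV(\Gamma_\OAR)=\sum_j\frac{m_j}{(1+s_j)^2},\qquad nV(\Gamma_\CR)=\sum_j\frac{m_j}{(1+\lambda)^2}.
\end{equation}
Our examples use an \emph{axis design}. Here $X$ is uniform on the $2d$ points at distance $\sqrt d$ from the origin on the coordinate axes, $\pi=q_j$ on axis $j$, and $Y\sim N(0,1)$ is independent of $(X,A)$. Then $\Sigma=I$, $\tau=0$, $m_j=1/(q_j(1-q_j))$, and $s_j$ is the value of $\tilde\lambda$ on axis $j$. In particular, $\tr\Gamma_\OAR=d\lambda=\tr\Gamma_\CR$.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Take the axis design with $d=2$, $\ell(q_1)=t$ and $\ell(q_2)=3t$, where $t>0$. Then $s_1=\lambda(1-\gamma/2)$ and $s_2=\lambda(1+\gamma/2)$ for every $t$, while $m_1,m_2\to4$ as $t\to0$. Since $s\mapsto(1+s)^{-2}$ is strictly convex, Eq.~\eqref{eq:V} gives $V(\Gamma_\OAR)>V(\Gamma_\CR)$ for small $t$.
\end{proof}

For example, the multiplicative function with $\lambda=\gamma=1$ and $t=0.1$ gives
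\[
nV(\Gamma_\OAR)=\frac{4.4}{1.5^2}+\frac{5.2}{2.5^2}>2.78>2.4=\frac{4.4+5.2}{2^2}=nV(\Gamma_\CR).
\]
Assertion (c) also fails under arbitrarily poor overlap. Keep this $Y$, let $X$ be uniform on $\{\pm1/5,\pm7/5\}$, and let $\nu$ take any two values, the smaller one at $|X|=1/5$. Then $\Sigma=1$ and $s_1<\lambda$.

\begin{proof}[Proof of Proposition~\ref{prop:true}]
\textbf{1. Condition (i).} Here $s_j\ge\lambda$, so Eq.~\eqref{eq:V} gives the claim. In the logistic model, $1/(4\nu)=\cosh^2(z/2)$ with $z$ affine in $x$. As $\cosh^2$, $\log\cosh$ and $\cosh^4$ are convex, $\tilde\lambda$ is convex in $x$. By independence, $x_j\mapsto\E[\tilde\lambda\mid X_j=x_j]$ is convex, so its even part $k$ is nondecreasing in $|x_j|$. By symmetry, $\Cov(\tilde\lambda,X_j^2)=\Cov(k(|X_j|),|X_j|^2)$. This is nonnegative, because both arguments are nondecreasing in $|X_j|$ (Chebyshev's association inequality).

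\textbf{2. Condition (ii).} Scale the $s_j=a_0+a_1m_j/\sigma^2$ down to have average $\lambda$, which can only increase $V$. They then have the form $\lambda(1-r+r\,m_j/\bar m)$, where $r\in[0,1]$ and $\bar m$ is the average of the $m_j$. The first sum in Eq.~\eqref{eq:V} is convex in $r$ and equals the second at $r=0$, so it suffices to treat $r=1$. We use the tangent-line method. For $s\ge0$ and $\lambda\le1$,
\[
\frac{\lambda}{(1+\lambda)^2}+\frac{(1-\lambda)(s-\lambda)}{(1+\lambda)^3}-\frac{s}{(1+s)^2}
=\frac{(s-\lambda)^2\,(2+(1-\lambda)s)}{(1+\lambda)^3(1+s)^2}\ge0 .
\]
Sum this over $s=\lambda m_j/\bar m$. The linear terms cancel, and multiplying by $\bar m/\lambda$ gives the claim.

\textbf{3. Sharpness.} For $\lambda>1$, take the axis design with $(s_j)=(1,\dots,1,d\lambda-d+1)$, $q_j(1-q_j)=1/(5s_j)$ and $\tilde\lambda=1/(5\nu)$. Then $nV(\Gamma_\OAR)>5(d-1)/4$. For large $d$, this exceeds $nV(\Gamma_\CR)=5d\lambda/(1+\lambda)^2$.
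\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
The difference of the bias terms is $\sum_{j\in J}(s_j-\lambda)\beta_j^{*2}$. Now use $|s_j-\lambda|=|\E[(\tilde\lambda-\lambda)X_j^2]|\le\norm{\tilde\lambda-\lambda}_{L_\infty}$ and $B(\Gamma_\CR)=\lambda\norm{\beta^*}_2^2$.
\end{proof}

\subsection{Neyman-orthogonality of dOAR}\label{app:orth}

The orthogonality of dOAR \citep[Proposition~4]{oar} follows from the familiar view of a one-step correction as a Taylor polynomial. Let $\tilde X$ be the input after dropout or Gaussian noise, and let $\E_q$ average over noise whose level is a given function of the propensity $q$. Following \citet{morzywolek2023}, take a $C^1$ weight $w$ and define $\rho$ and the pseudo-outcome $\phi$ by
\[
\rho=w(\pi)+w'(\pi)(A-\pi),\qquad \rho\phi=\rho\tau+w(\pi)\,\alpha\,(Y-\mu_A).
\]
This includes the DR-learner ($w=1$) and the R-learner ($w(\pi)=\nu$).\footnote{It excludes the pairing of $\rho=(A-\pi)^2$ with the DR pseudo-outcome, which \citet{oar} use as their IVW-learner. That loss is not orthogonal even without noise: perturbing $\mu_1$ by $\Delta$ changes $\E[\rho(\phi-g)\mid X]$ by $(1-\pi)(2\pi-1)\Delta$.} For a general target model $g$, the dOAR loss is
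\begin{equation}\label{eq:doar}
\hat\rho\;\E_{\hat\pi}\big(\hat\phi-g(\tilde X)\big)^2+w(\hat\pi)(A-\hat\pi)\,\partial_q\E_q\big(\hat\tau-g(\tilde X)\big)^2\Big|_{q=\hat\pi}.
\end{equation}
For fixed $X$ and a direction $h$, put $F(q,t)=2w(q)\,\E_q[(g(\tilde X)-t)\,h(\tilde X)]$.

\begin{prop}[Orthogonality of dOAR]
Suppose that $F$ is $C^1$ and that derivatives may be taken under expectations. Then the mean of Eq.~\eqref{eq:doar} has zero mixed derivative in $g$ (along $h$) and in $\hat\eta$, at $\hat\eta=\eta$.
\end{prop}

\begin{proof}
The derivative of Eq.~\eqref{eq:doar} along $h$ is $F+(A-\hat\pi)\,\partial_qF+\hat\alpha(Y-\hat\mu_A)\,\partial_tF$, with $F$ and its derivatives evaluated at $(\hat\pi,\hat\tau)$. With $b$ from Eq.~\eqref{eq:dr}, its conditional mean given $X$ is
\[
F+(\pi-\hat\pi)\,\partial_qF+(\tau-\hat\tau)\,\partial_tF+b\,\partial_tF .
\]
Along a path $\hat\eta=\eta+s\Delta$, the first three terms equal $F(\pi,\tau)+o(s)$ by Taylor's theorem, and $b=O(s^2)$. The derivative at $s=0$ is therefore zero.
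\end{proof}

\end{document}
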